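# Sharp error estimates for the $BV$ matching problem between functional shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nardi, Charlier and Trouvé proved that the $P_1$ discretization of the matching problem between functional shapes, with a $BV$ penalty and a varifold attachment, $\Gamma$-converges for fixed geometry. This paper determines the order of the error.

We consider shape-regular triangulations of size $h$ that are $O(h)$-close to a smooth surface in position and normals. The minimal energies then differ by $O(h^{2/3})$ for every target, also when the geometry is optimized over a $C^{1,1}$-bounded family of deformations. This exponent is optimal. For the Rudin–Osher–Fatemi model with bounded data, the same argument improves the $L^2$ error bound of conforming linear elements from $h^{1/4}$ to the optimal $h^{1/3}$.

The matching energy is not convex, so minimizers need a separate argument. Take a Gaussian kernel, a bounded signal range, and a target perturbed by arbitrarily weak white noise. We prove that the energy almost surely grows quadratically in the kernel norm, and that the discrete matched shapes converge at the rate $h^{1/3}$ in that norm. An example shows that quadratic growth cannot give a better rate.

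## 1. Introduction

**Context and previous work.** A functional shape (fshape) is a surface carrying a scalar signal, such as a cortex with its thickness. Charlier, Charon and Trouvé [9] compare fshapes through functional varifolds, which are measures on positions, tangent planes and signal values. Nardi, Charlier and Trouvé [14] combine this attachment with a $BV$ penalty. They discretize it on triangulations whose vertices need not lie on the surface, and prove $\Gamma$-convergence for fixed geometry. Their motivation is the size of the discretization error, which $\Gamma$-convergence does not bound. They also leave open the joint optimization of geometry and signal. The consistency result for varifold registration in [13] is qualitative as well.

There are two obstacles to a quantitative theory.

The first is already present in the flat, convex Rudin–Osher–Fatemi (ROF) model. The standard method [15, 2, 4] smooths at a scale $\varepsilon$ and then interpolates. It loses $\varepsilon+h/\varepsilon$ in energy, which gives $h^{1/2}$ for the energy and $h^{1/4}$ in $L^2$. To our knowledge this is the best published bound for conforming linear elements, general meshes and bounded data.

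Better orders are known for an anisotropic total variation on special meshes [5]. They are also known for nonconforming elements when the dual solution is regular [8, 3], a property that can fail [6]. Caillaud and Chambolle [7] found the energy order $h^{2/3}$ for isotropic finite differences in the special case of a diagonal edge.

The second obstacle is that the varifold attachment is neither convex nor local in the signal. A small energy error therefore does not by itself locate the minimizer.

**Contributions.** All results assume Hypotheses 1–3 below.

1. Every $BV$ signal has a $P_1$ approximation with $L^1$ error $O(\varepsilon)$ whose total variation is larger by a factor of at most $1+O(\varepsilon+h^2/\varepsilon^2)$ (Theorem 4.1). The first-order loss $h/\varepsilon$ cancels after an integration by parts. Duality methods such as [8] use a regular dual solution for a similar purpose. We construct a substitute from the signal itself, so no regularity is needed.
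2. The energy error is $O(h^{2/3})$ for the dual norm of [14] and the kernel norms of [9], with fixed or optimized geometry (Theorem 5.1). For ROF with bounded data, the $L^2$ error is $O(h^{1/3})$ (Corollary 5.2).
3. For a bounded signal range and almost every realization of a weak Gaussian noise, the matched varifolds converge at the rate $h^{1/3}$, uniformly over the triangulations (Theorem 6.3). For fixed geometry, the signals converge in $L^1$ at an algebraic rate if the spatial kernel is of Sobolev type, and at a logarithmic rate if it is Gaussian (Corollary 6.4).
4. The exponents in item 2 are optimal, and the exponent $1/3$ in item 3 is optimal among energies with quadratic growth (Theorem 7.2). In the last example, one straight column of triangles at distance of order $h^{1/3}$ from the true edge captures the discrete edge.

The last example uses a fixed perturbation rather than a random one. We do not claim that the $L^1$ rates in item 3 are optimal.

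**Structure of the paper.** Sections 2 and 3 set up the continuous and discrete problems. Section 4 contains the approximation theorem. Sections 5 and 6 estimate the energies and the minimizers, and Section 7 proves the lower bounds.

## 2. $BV$ signals and functional varifolds

Throughout, $K\ge1$ is a fixed constant.

**Hypothesis 1.** $S\subset\mathbb R^3$ is a smooth embedded surface without boundary. The set $X\subset S$ is compact and is the closure of a Lipschitz domain of $S$. The case $X=S$ is allowed.

Let $\pi$ be the nearest-point projection onto $S$, which is smooth near $X$. Put $X^r=\{x\in S:\operatorname{dist}(x,X)\le r\}$ and $\|f\|_{BV(X)}=\|f\|_{L^1(X)}+|Df|(X)$. We use the following standard facts [1, 12].

- $BV(X)$ embeds compactly in $L^1(X)$. Functions smooth up to the boundary are dense for strict convergence, that is, $L^1$ convergence together with convergence of $|Df|(X)$.
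- There is a smooth vector field on $S$ whose flow satisfies $\Psi_s(X^{8s})\subset X$ for small $s\ge0$. It is obtained by gluing the axes of interior cones with a partition of unity.
- For small $0<r\le s$, a ball of radius $3s$ meets $\partial X$ in length at most $Cs$, and meets $X^r\setminus X$ in area at most $Crs$.

**Hypothesis 2.** $\mathcal G$ is a nonempty set of $C^1$ diffeomorphisms of $\mathbb R^3$, compact in $C^1_{\rm loc}$, on which $|D\varphi|$, $|(D\varphi)^{-1}|$ and $\operatorname{Lip}(D\varphi)$ are at most $K$. The deformation cost $P:\mathcal G\to[0,\infty)$ is lower semicontinuous.

Fixed geometry corresponds to $\mathcal G=\{\mathrm{id}\}$ and $P=0$. Another example is a sublevel set of the kinetic energy of large deformation matching, for a Hilbert space of vector fields embedded in $C^2_0$ [16].

Signals take values in a closed interval $I$ containing $0$. Fix a cube $Q$ containing the target and all points $\varphi(x)$ with $\varphi\in\mathcal G$ and $\operatorname{dist}(x,X)\le1$. Let $Z=Q\times G(3,2)\times I$, where $G(3,2)$ is the Grassmannian of planes. For functions and finite measures on $Z$, set

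$$\|\psi\|_{\rm Lip}=\max(\sup|\psi|,\operatorname{Lip}\psi),\qquad \|\mu\|_*=\sup\{\mu(\psi):\|\psi\|_{\rm Lip}\le1\}.$$

The varifold of the deformed fshape is

$$\mu_{\varphi,f}(\psi)=\int_X\psi\big(\varphi(x),D\varphi(x)T_xX,f(x)\big)\,J\varphi(x)\,d\mathcal H^2(x),$$

where $J\varphi$ is the tangential Jacobian. We write $\mu_f$ when $\varphi=\mathrm{id}$. These measures have uniformly bounded mass, and

$$\|\mu_{\varphi,f}-\mu_{\varphi,f'}\|_*\le C\|f-f'\|_{L^1(X)}.\tag{2.1}$$

Let $\|\cdot\|$ be any seminorm on measures with $\|\cdot\|\le K\|\cdot\|_*$. The choice $\|\cdot\|_*$ is the dual norm of [14], with the $C^1$ norm taken as a maximum. The kernel norms $\|\cdot\|_{W'}$ of [9] also qualify.

Given a finite measure $\nu$ (the target), a weight $\gamma>0$ and a bounded Lipschitz function $\xi$ on $Z$, we minimize

$$E(\varphi,f)=P(\varphi)+\|f\|_{BV(X)}+\gamma\|\mu_{\varphi,f}-\nu\|^2-\mu_{\varphi,f}(\xi).\tag{2.2}$$

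The function $\xi$ will model noise. The problem of [14] has fixed geometry, $I=\mathbb R$ and $\xi=0$. Minimizers exist by the direct method, because $\mu_{\varphi,f}$ depends continuously on $(\varphi,f)\in\mathcal G\times L^1(X)$.

## 3. Triangulations and discretization

A triangulation $\mathcal T$ is a finite union of flat triangles, any two of which are disjoint or share exactly a vertex or an edge.

**Hypothesis 3.** The triangulation $\mathcal T$ and the parameter $h>0$ satisfy the following conditions.

1. Each triangle has diameter at most $Kh$, and at most $K$ times its inradius.
2. $\mathcal T$ lies within distance $Kh$ of $X$, the map $\pi$ is injective on $\mathcal T$, and $X\subset X_h:=\pi(\mathcal T)$.
3. At each point $x$ of a triangle $T$, the angle between $T$ and $T_{\pi(x)}S$ is at most $Kh$.

Up to constants, these are the conditions of [14], with one difference. We impose the distance, injectivity and angle conditions also on the part of $\mathcal T$ that overhangs $\partial X$. We do not assume quasi-uniformity. From now on $h$ is small, and constants never depend on $h$ or on $\mathcal T$.

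Let $\mathbb P_1(\mathcal T)$ be the space of continuous functions that are affine on each triangle. For $f\in\mathbb P_1(\mathcal T)$, put $\|f\|_{BV(\mathcal T)}=\int_{\mathcal T}(|f|+|\nabla f|)$, and define the lift $f^\ell=f\circ(\pi|_{\mathcal T})^{-1}$ on $X_h$. On each triangle the singular values of $D\pi$ are $1+O(h)$. Hence

$$\int_{X_h}|f^\ell|=(1+O(h))\int_{\mathcal T}|f|,\qquad\int_{X_h}|\nabla f^\ell|=(1+O(h))\int_{\mathcal T}|\nabla f|.\tag{3.1}$$

Let $T^\varphi$ be the triangle obtained by applying $\varphi$ to the vertices of $T$. The discrete varifold $\boldsymbol\mu_{\varphi,f}$ has, for each $T$, an atom of mass $|T^\varphi|$. The atom is located at the barycenter of $T^\varphi$, the plane of $T^\varphi$, and the mean of $f$ on $T$. Given a discrete target with $\|\nu_h-\nu\|\le Kh$, define

$$E_h(\varphi,f)=P(\varphi)+\|f\|_{BV(\mathcal T)}+\gamma\|\boldsymbol\mu_{\varphi,f}-\nu_h\|^2-\boldsymbol\mu_{\varphi,f}(\xi)$$

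for $\varphi\in\mathcal G$ and $I$-valued $f\in\mathbb P_1(\mathcal T)$. This energy is coercive in $f$ and lower semicontinuous, so it has minimizers.

**Lemma 3.1.** *For $\varphi\in\mathcal G$ and $I$-valued $f\in\mathbb P_1(\mathcal T)$,*

$$\|\boldsymbol\mu_{\varphi,f}-\mu_{\varphi,f^\ell}\|_*\le Ch\Big(1+\int_{\mathcal T}|\nabla f|\Big).$$

*Proof.* By shape regularity, the differential of the affine interpolant of $\varphi$ on $T$ is within $Ch$ of the restriction of $D\varphi$ to $T$. Let $x\in T$. By Hypothesis 3, the barycenter and the plane of $T^\varphi$ are within $Ch$ of $\varphi(\pi x)$ and $D\varphi(\pi x)T_{\pi x}S$, and $|T^\varphi|/|T|=J\varphi(\pi x)+O(h)$. The mean of $f$ on $T$ differs from $f(x)$ by at most $Kh|\nabla f|$.

Integrate these bounds against a test function over $\mathcal T\cap\pi^{-1}(X)$ and change variables. The remaining part of $\mathcal T$ has area $O(h)$. ∎

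## 4. Approximation of $BV$ signals

**Theorem 4.1.** *Assume Hypotheses 1 and 3. There are $C,\varepsilon_0>0$, depending only on $S$, $X$ and $K$, with the following property. For $2Kh\le\varepsilon\le\varepsilon_0$ there is a linear operator $\Pi:L^1(X)\to\mathbb P_1(\mathcal T)$ that maps $I$-valued functions to $I$-valued functions and satisfies, for all $f\in BV(X)$,*

$$\|(\Pi f)^\ell-f\|_{L^1(X)}\le C\varepsilon|Df|(X),\tag{4.1}$$

$$\|\Pi f\|_{L^1(\mathcal T)}\le(1+C\varepsilon)\|f\|_{L^1(X)}+Ch|Df|(X),\tag{4.2}$$

$$\int_{\mathcal T}|\nabla\Pi f|\le\Big(1+C\varepsilon+C\frac{h^2}{\varepsilon^2}\Big)|Df|(X).\tag{4.3}$$

*Proof.* **Step 1: the operator.** Put $\delta=h/\varepsilon$ and $N=\{y\in\mathbb R^3:\operatorname{dist}(y,X)\le4\varepsilon\}$. Since $\pi(N)\subset X^{8\varepsilon}$, the function $F=f\circ\Psi_\varepsilon\circ\pi$ is defined on $N$. Fix a smooth $\rho\ge0$ of integral one, supported in the unit ball of $\mathbb R^3$, and set

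$$U(y)=\int\rho(a)F(y+\varepsilon a)\,da,\qquad\operatorname{dist}(y,X)\le3\varepsilon.$$

Let $\Pi f$ be the element of $\mathbb P_1(\mathcal T)$ that equals $U\circ\pi$ at the vertices. Its values are averages of values of $f$, and $\Pi$ is continuous on $L^1(X)$. By strict density we may therefore assume that $f$ is smooth.

Fix $\eta>0$, to be sent to zero at the end. Put $G=|\nabla F|+\eta$ and $V=|Df|(X)+\eta\,\mathcal H^2(X^{\varepsilon_0})$.

For $|a|\le3$, the map $x\mapsto\Psi_\varepsilon(\pi(x+\varepsilon a))$ is $C\varepsilon$-close to the identity in $C^1$, on a fixed neighborhood of $X$ in $S$. It is therefore injective with Jacobian $1+O(\varepsilon)$, and it sends $X^\varepsilon$ into $X$. Also $|D(\Psi_\varepsilon\circ\pi)|\le1+C\varepsilon$ on $N$. Consequently,

$$\int_{X^\varepsilon}|F(x+\varepsilon a)|\,dx\le(1+C\varepsilon)\|f\|_{L^1(X)},\qquad\int_{X^\varepsilon}G(x+\varepsilon a)\,dx\le(1+C\varepsilon)V.\tag{4.4}$$

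Write $u=U|_{X^\varepsilon}$. Integrating $\nabla F$ along the segments $[x,x+\varepsilon a]$ and $\nabla f$ along the flow lines of $\Psi$, we obtain

$$\|u-f\|_{L^1(X)}\le C\varepsilon V,\qquad\|u\|_{L^1(X^\varepsilon)}\le(1+C\varepsilon)\|f\|_{L^1(X)}.\tag{4.5}$$

**Step 2: a majorant of the gradient.** Fix a smooth $\tilde\rho\ge0$, supported in the ball of radius $3$ and at least $1$ on the ball of radius $2$. Put $\kappa=\rho+\delta^2\tilde\rho$. For $x\in X^\varepsilon$, define

$$m(x)=\int\kappa(a)G(x+\varepsilon a)\,da,\qquad M(x)=\int_{|a|\le3}G(x+\varepsilon a)\,da,\qquad\Lambda=\frac{\sqrt{mM}}{\varepsilon}.$$

Then $m>0$ and $|\nabla U|\le m\le CM$. By (4.4),

$$\int_{X^\varepsilon}m\le(1+C\varepsilon+C\delta^2)V.\tag{4.6}$$

Integration in normal coordinates gives $\int_NG\le C\varepsilon V$. By Fubini's theorem, every measure $\lambda$ on $X^\varepsilon$ therefore satisfies

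$$\int M\,d\lambda\le C\varepsilon^{-2}V\sup_y\lambda(B(y,3\varepsilon)).$$

Since $X_h\subset X^{2Kh}$, this yields

$$\int_{X^\varepsilon}M\le CV,\qquad\int_{\partial X}M\,d\mathcal H^1\le\frac{CV}{\varepsilon},\qquad\int_{X_h\setminus X}M\le C\delta V.\tag{4.7}$$

A nonnegative function $k$ on $\mathbb R^3$ with bounded second derivatives satisfies $|\nabla k|^2\le2\|D^2k\|_\infty k$. We apply this to $\kappa$ and to $\rho$. It gives $|\nabla\kappa|\le C\sqrt\kappa$ and, for $|b|\le2K\delta\le1$,

$$\rho(a-b)+|\nabla\rho(a-b)|\le C\sqrt{\rho(a)}+C\delta\,\mathbf 1_{\{|a|\le2\}}\le C\sqrt{\kappa(a)}.$$

For $y=x+\varepsilon b$ we have

$$\nabla U(y)=\int\rho(a-b)\nabla F(x+\varepsilon a)\,da,\qquad D^2U(y)=-\frac1\varepsilon\int\nabla\rho(a-b)\otimes\nabla F(x+\varepsilon a)\,da.$$

Similarly, the derivative of $m$ falls on $\kappa$. The Cauchy–Schwarz inequality now gives

$$|\nabla m(x)|+\sup_{|y-x|\le2Kh}\big(|\nabla U(y)|+|D^2U(y)|\big)\le C\Lambda(x).\tag{4.8}$$

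**Step 3: the interpolation error.** Put $e=(\Pi f)^\ell-u$ on $X_h$. This function is continuous and piecewise smooth. If $x\in\pi(T)$, then $\pi(T)\subset B(x,2Kh)$, so (4.8) bounds $|D^2(U\circ\pi)|$ by $C\Lambda(x)$ on all of $T$. The interpolation estimates on a shape-regular triangle [10] give

$$|e|\le Ch^2\Lambda,\qquad|\nabla e|\le Ch\Lambda\qquad\text{a.e. on }X_h,\tag{4.9}$$

and the first bound holds everywhere. Since $\Lambda\le CM/\varepsilon$, we obtain $\|e\|_{L^1(X_h)}\le ChV$. Together with (4.5) and (3.1), this proves (4.1) and (4.2).

**Step 4: the total variation.** If $|p|\le m$, then for every vector $q$,

$$|p+q|\le\frac{|p+q|^2+m^2}{2m}\le m+\frac{p\cdot q}{m}+\frac{|q|^2}{2m}.$$

Apply this with $p=\nabla u$ and $q=\nabla e$, and put $z=\nabla u/m$. Integration by parts on $X$, using $|z|\le1$, gives

$$\int_X|\nabla u+\nabla e|\le\int_Xm+\int_X|e|\,|\operatorname{div}z|+\int_{\partial X}|e|+\int_X\frac{|\nabla e|^2}{2m}.$$

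By (4.8), $|\operatorname{div}z|\le C\Lambda/m$. By (4.9), the second and fourth integrands are therefore at most

$$Ch^2\Lambda^2/m=C\delta^2M.$$

The third integrand is at most $Ch^2M/\varepsilon$. By (4.7), these three integrals total at most $C\delta^2V$.

On $X_h\setminus X$ we simply use $|\nabla u+\nabla e|\le m+C\delta M$. By (4.7), the last term again contributes at most $C\delta^2V$. Altogether,

$$\int_{X_h}|\nabla(\Pi f)^\ell|\le\int_{X^\varepsilon}m+C\delta^2V.$$

Now (4.6) and (3.1) give (4.3) as $\eta\to0$. ∎

**Remark 4.2 (Discretizing the target).** Suppose that $\nu$ is the varifold of an fshape $(Y,g)$ with $g\in BV(Y)$, and that $Y$ and its triangulation satisfy Hypotheses 1 and 3. Apply Theorem 4.1 to $g$ with $\varepsilon=2Kh$. By (2.1) and Lemma 3.1, the discrete varifold of $\Pi g$ is within $O(h)$ of $\nu$, as required in Section 3.

## 5. Error estimate for the energy

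**Theorem 5.1.** *Assume Hypotheses 1–3. There is a constant $C$, independent of $h$ and $\mathcal T$, such that for small $h$*

$$-Ch\le\min E_h-\min E\le Ch^{2/3}.$$

*Moreover, every minimizer $(\varphi_h,f_h)$ of $E_h$ satisfies $E(\varphi_h,f_h^\ell)\le\min E+Ch^{2/3}$.*

*Proof.* All the varifolds involved have bounded mass. On such measures, the map $\mu\mapsto\gamma\|\mu-\nu\|^2-\mu(\xi)$ is bounded and Lipschitz for $\|\cdot\|_*$, and replacing $\nu$ by $\nu_h$ changes it by $O(h)$. Comparison with the zero signal therefore bounds the $BV$ norms of all continuous and discrete minimizers.

By (3.1) and Lemma 3.1,

$$\min E\le E(\varphi_h,f_h^\ell)\le E_h(\varphi_h,f_h)+Ch.\tag{5.1}$$

Conversely, let $(\varphi,f)$ minimize $E$, and take $\varepsilon=h^{2/3}$ in Theorem 4.1. Then $\|\Pi f\|_{BV(\mathcal T)}\le\|f\|_{BV(X)}+Ch^{2/3}$. By (2.1), (4.1) and Lemma 3.1,

$$\|\boldsymbol\mu_{\varphi,\Pi f}-\mu_{\varphi,f}\|_*\le Ch^{2/3}.$$

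Hence $\min E_h\le E_h(\varphi,\Pi f)\le\min E+Ch^{2/3}$. Combining this with (5.1) proves both claims. ∎

**Corollary 5.2 (The ROF model).** *Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon with shape-regular triangulations of size $h$. Let $u_0\in L^\infty(\Omega)$ and $\lambda>0$. Let $u$ and $u_h$ minimize*

$$R(v)=|Dv|(\Omega)+\frac\lambda2\|v-u_0\|_{L^2}^2$$

*over $BV(\Omega)$ and $\mathbb P_1$, respectively. Then*

$$\frac\lambda2\|u_h-u\|_{L^2}^2\le R(u_h)-R(u)\le Ch^{2/3}.$$

*Proof.* The first inequality is strong convexity. By truncation, $\|u\|_\infty\le\|u_0\|_\infty$, and $\Pi u$ satisfies the same bound. With $\varepsilon=h^{2/3}$, Theorem 4.1 gives

$$R(\Pi u)-R(u)\le Ch^{2/3}|Du|(\Omega)+2\lambda\|u_0\|_\infty\|\Pi u-u\|_{L^1}\le Ch^{2/3}.\qquad∎$$

## 6. Error estimates for the minimizers

In this section $I$ is bounded, so $Z$ is compact.

### 6.1 Noisy targets

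**Definition 6.1.** A sequence $(e_j)$ of Lipschitz functions on $Z$ is *summable* if $\sum_j\|e_j\|_{\rm Lip}^p<\infty$ for some $p\in(0,1)$. Its kernel is $k(z,z')=\sum_je_j(z)e_j(z')$. The reproducing kernel space is $W=\{\sum c_je_j:c\in\ell^2\}$, with dual norm

$$\|\mu\|_{W'}^2=\sum_j\mu(e_j)^2.$$

The associated noise of amplitude $\sigma>0$ is $\xi=\sigma\sum_j\omega_je_j$, where the $\omega_j$ are independent standard normal variables.

The series defining $\xi$ converges almost surely in the Lipschitz norm. Suppose that the attachment norm is $\|\cdot\|_{W'}$, and add white noise $\sigma\omega_j/(2\gamma)$ to each coordinate $\nu(e_j)$ of the target. Expanding the square and discarding the terms independent of $(\varphi,f)$ gives exactly (2.2). The results below also hold when the attachment norm is unrelated to $W$, for instance when it is $\|\cdot\|_*$.

We use two examples.

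*The Gaussian kernel.* The kernel $k_e\otimes k_t\otimes k_f$ of [9, 14] equals $e^{-|z-z'|^2}$ in the variables $z=(x/\sigma_e,\,P_V/\sigma_t,\,t/\sigma_f)$, where $P_V$ is the orthogonal projector onto the plane $V$. It is generated by the functions

$$e_\alpha(z)=\big(2^{|\alpha|}/\alpha!\big)^{1/2}z^\alpha e^{-|z|^2}.$$

These are summable, since $\|e_\alpha\|_{\rm Lip}\le C^{|\alpha|+1}/\sqrt{\alpha!}$ on $Z$.

*The Sobolev kernel.* Keep $k_t$ and $k_f$, and replace the spatial factor by

$$k_e(x,y)=\sum_{n\in\mathbb Z^3}(1+|n|^2)^{-s}\cos\big(2\pi n\cdot(x-y)/L\big).$$

Here $s\ge5$ is an integer and $L$ is twice the side of $Q$. The spatial space is the periodic space $H^s$. The corresponding sines and cosines have Lipschitz norms $O(|n|^{1-s})$, so the product family is summable.

### 6.2 Quadratic growth

Quadratic growth under a generic linear perturbation is a familiar principle in finite dimensions; see [11]. We need a global version in infinite dimensions, which follows from the one-dimensional maximal inequality.

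**Proposition 6.2.** *Let $\xi$ be the noise of a summable family, with any amplitude $\sigma>0$. Almost surely there is $C_\xi<\infty$ such that, for every minimizer $(\varphi^*,f^*)$ of $E$ and every competitor $(\varphi,f)$,*

$$\|\mu_{\varphi,f}-\mu_{\varphi^*,f^*}\|_{W'}^2\le C_\xi\big(E(\varphi,f)-\min E\big).\tag{6.1}$$

*Proof.* Write $H(\omega)=-\min E$, and let $\mathbf e_j$ be the $j$th coordinate vector. As a function of $\omega_j$, $H$ is a supremum of affine functions with slopes $\sigma\mu_{\varphi,f}(e_j)$. It is therefore convex, and its second derivative is a positive measure $\lambda_j$ of mass at most $Cw_j$, where $w_j=\|e_j\|_{\rm Lip}$. Define

$$\chi_j=\sup_{\tau>0}\frac{H(\omega+\tau\mathbf e_j)+H(\omega-\tau\mathbf e_j)-2H(\omega)}{\tau^2}\le\sup_{\tau>0}\frac{\lambda_j((\omega_j-\tau,\omega_j+\tau))}{\tau}.$$

Condition on the other coordinates. The weak Hardy–Littlewood inequality and the boundedness of the normal density give

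$$\Pr(\chi_j>t)\le Cw_j/t.$$

Since $p<1$, it follows that $\mathbb E\chi_j^p\le Cw_j^p$. Thus $\sum\chi_j^p<\infty$ almost surely, and hence $\sum\chi_j<\infty$ almost surely.

Put $d_j=(\mu_{\varphi,f}-\mu_{\varphi^*,f^*})(e_j)$ and $\Delta=E(\varphi,f)-\min E$. Use $(\varphi,f)$ as a competitor at one of the points $\omega\pm\tau\mathbf e_j$, and $(\varphi^*,f^*)$ at the other. With the appropriate choice of signs,

$$\chi_j\tau^2\ge\sigma\tau|d_j|-\Delta\qquad\text{for all }\tau>0.$$

Hence $\sigma^2d_j^2\le4\chi_j\Delta$. Summing over $j$ proves (6.1) with $C_\xi=4\sigma^{-2}\sum_j\chi_j$. ∎

**Theorem 6.3 (Convergence rate of minimizers).** *Assume Hypotheses 1 and 2, let $I$ be bounded, and let $\xi$ be the noise of a summable family. Almost surely, all minimizers of $E$ define the same element $\mu^*$ of $W'$, and there is $C<\infty$ with the following property. For all small $h$, every triangulation satisfying Hypothesis 3, and every minimizer $(\varphi_h,f_h)$ of $E_h$,*

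$$\|\mu_{\varphi_h,f_h^\ell}-\mu^*\|_{W'}+\|\boldsymbol\mu_{\varphi_h,f_h}-\mu^*\|_{W'}\le Ch^{1/3}.$$

*Proof.* The first assertion follows from (6.1). Theorem 5.1 and (6.1) bound the first term. The second term differs from it by $O(h)$, by Lemma 3.1 and the inequality $\|\cdot\|_{W'}\le C\|\cdot\|_*$. ∎

When the geometry is optimized, this theorem controls the matched shape. It does not control $\varphi_h$ and $f_h$ separately. For fixed geometry we can recover the signal.

**Corollary 6.4.** *In Theorem 6.3, let $\mathcal G=\{\mathrm{id}\}$ and let $f^*$ minimize $E$. Almost surely,*

$$\|f_h^\ell-f^*\|_{L^1(X)}\le\begin{cases}Ch^{1/(3s+3)}&\text{for the Sobolev family},\\[2pt] C\,\dfrac{\log\log(1/h)}{\log(1/h)}&\text{for the Gaussian family}.\end{cases}$$

*Proof.* Polynomials times $e^{-t^2/\sigma_f^2}$ belong to the space of $k_f$ and are dense in $C^2(I)$. Choose such a function $\theta$ with $\theta'\ge1$ on $I$. Fix a plane $V_0$. Put $w=1$ in the Sobolev case and $w(x)=e^{-|x|^2/\sigma_e^2}$ in the Gaussian case, and set

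$$v(x)=w(x)\,k_t(T_xX,V_0)\big(\theta(f_h^\ell(x))-\theta(f^*(x))\big).$$

Then $\|v\|_{BV(X)}\le C$ and $|v|\ge c|f_h^\ell-f^*|$. If $W_e$ denotes the space of $k_e$, Theorem 6.3 gives

$$\Big|\int_Xqv\Big|\le Ch^{1/3}\|qw\|_{W_e}.$$

Let $(\eta_i)$ be a smooth partition of unity near $X$ at scale $r$, with bounded overlap. The Poincaré inequality gives

$$\|v\|_{L^1}\le\sum_i\Big|\int_X\eta_iv\Big|+Cr=\int_X\psi v+Cr,$$

where $\psi=\sum\pm\eta_i$ satisfies $|D^j\psi|\le C_jr^{-j}$.

In the Sobolev case, take $q=\psi$. Then $\|v\|_{L^1}\le C(r+r^{-s}h^{1/3})$, and we choose $r=h^{1/(3s+3)}$.

In the Gaussian case, Jackson's theorem provides a polynomial $q$ of degree $n\le C/r$ with $|q-\psi|\le1/2$ on $Q$. Its coefficients are at most $C^n$, so $\|qw\|_{W_e}\le(Cn)^n$. Therefore

$$\tfrac12\|v\|_{L^1}\le Cr+(C/r)^{C/r}h^{1/3}.$$

Choose $r$ to be a large multiple of $\log\log(1/h)/\log(1/h)$. ∎

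## 7. Optimality of the exponents

In this section the geometry is fixed, $X=[-4,4]\times[0,1]$ lies in a plane $V_0$, $g=\operatorname{sign}x_1$, and $1/h$ is an integer.

For $a<a'$ in $h\mathbb Z$, we define the *staggered mesh* of $[a,a']\times[0,1]$. Its vertices on the line $x_2=jh$ are the two endpoints and the points with $x_1\in h\mathbb Z+jh/2$. Consecutive rows are joined by isosceles triangles of base $h$, with a right triangle at each end. All interior edges have slope $0$ or $\pm2$.

The next lemma shows that a thin vertical transition on this mesh forces a derivative in the vertical direction.

**Lemma 7.1.** *Let $f$ be a $P_1$ function on the staggered mesh of a rectangle $\mathcal R=[a,a']\times[0,1]$ with $a'-a\ge1$. Let $Y$ be the set of heights $y$ for which $f(\cdot,y)$ takes both the value $0$ and a value of modulus at least $1/2$. Then*

$$|Y|^2\le C\,\big|\{|f|<1/2\}\big|\,\Big(\frac1h\int_{\mathcal R}|\partial_2f|+\int_{\mathcal R}|\partial_1f|\Big).$$

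*Proof.* Let $s(y)=\operatorname{ess\,sup}|\partial_1f(\cdot,y)|$, and let $l(y)$ be the length of $\{|f(\cdot,y)|<1/2\}$. On $Y$ we have $s\,l\ge1/2$. By Cauchy–Schwarz, $|Y|^2\le2\int l\int s$.

On each horizontal line, $s(y)$ is at most the mean of $|\partial_1f|$ plus the sum of the moduli of the jumps of $\partial_1f$. Hence

$$\int_0^1s\le\int_{\mathcal R}|\partial_1f|+\sum_{e}|e|\,\big|[\partial_1f]_e\big|,$$

where the sum runs over the interior edges. The derivative of $f$ along $e$ does not jump, and $e$ has slope at most $2$ in modulus. Thus $|[\partial_1f]_e|\le2|[\partial_2f]_e|$.

Each triangle has perimeter at most $4h$ and area at least $h^2/4$. The sum is therefore at most $Ch^{-1}\int_{\mathcal R}|\partial_2f|$. ∎

**Theorem 7.2.** *There is $c>0$ such that the following statements hold for small $h$.*

*(a) Take $I=\mathbb R$, $\xi=0$, $\gamma=1$ and the norm $\|\cdot\|_*$. There is a target, the varifold of an fshape with two components, such that on the staggered meshes*

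$$\min E_h-\min E\ge ch^{2/3}.$$

*(b) For ROF on $X$ with datum $u_0=g+x_1/(8\lambda)$, the solution is $g$. On the staggered meshes, $\|u_h-g\|_{L^2}\ge ch^{1/3}$.*

*(c) Take $I=[-1,1]$, the Gaussian norm, $\nu=\mu_g$ and any $\gamma>0$. There is $\xi\in W$ such that*

$$E(f)-E(g)\ge\gamma\|\mu_f-\mu_g\|_{W'}^2\quad\text{for all }f.$$

*There are also triangulations satisfying Hypothesis 3 on which every discrete minimizer satisfies $\|\mu_{f_h}-\mu_g\|_{W'}\ge ch^{1/3}$.*

*Proof.* **Step 1: a calibration.** Put $\zeta=1-x_1^2/16$, and let $\bar f$ be the truncation of $f$ to $[-1,1]$. Define

$$B(f)=|Df|(X)-\int_X\zeta\,dD_1f\ge0,\qquad D(f)=\int_X\big(1-|\bar f|+|x_1|\,|\bar f-g|\big).$$

Since $\zeta$ vanishes at $x_1=\pm4$ and $B(g)=0$,

$$|Df|(X)-|Dg|(X)=B(f)+\int_X\frac{x_1}{8}(f-g).\tag{7.1}$$

We have $|f|-1=(|f|-1)_+-(1-|\bar f|)$ and $|x_1|/8\le1/2$. It follows that

$$\|f\|_{BV(X)}-\|g\|_{BV(X)}\ge B(f)-D(f).\tag{7.2}$$

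For a Lipschitz function $f$, we have $(\partial_2f)^2\le2|\nabla f|(|\nabla f|-\zeta\partial_1f)$. Consequently,

$$\int_X|\partial_2f|\le\big(2|Df|(X)B(f)\big)^{1/2}.\tag{7.3}$$

Let $Y'(f)$ be the set of heights $y$ for which $f(\cdot,y)>-1/2$ throughout $[-4,-1]$, or $f(\cdot,y)<1/2$ throughout $[1,4]$. Then

$$|Y'(f)|+\big|\{|f|<1/2\}\big|\le C\min\big(D(f),\|f-g\|_{L^2}^2\big).\tag{7.4}$$

Suppose that $f_h$ are $P_1$ functions on the staggered meshes of $X$, with bounded total variation and $|Y'(f_h)|\to0$. Every height outside $Y'(f_h)$ belongs to the set $Y$ of Lemma 7.1. That lemma and (7.3) give

$$\big|\{|f_h|<1/2\}\big|\,\big(\sqrt{B(f_h)}+h\big)\ge ch.\tag{7.5}$$

**Step 2: proof of (a).** Let $\psi=1-|\bar t|-\bar x_1\bar t$, where $\bar t$ and $\bar x_1$ are the truncations to $[-1,1]$ and $[-4,4]$. Then $(\mu_f-\mu_g)(\psi)=D(f)$, and $\|\psi\|_{\rm Lip}\le c_0$ for an absolute constant $c_0$.

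Take $\nu=\mu_g+\mu'$, where $\mu'$ is the varifold of an fshape of area $c_0$ at distance at least $2$ from $X$. Any admissible test function over $X$ can be extended by $-1$ over that second component. Therefore

$$\|\mu_f-\nu\|_*=c_0+\|\mu_f-\mu_g\|_*.$$

The attachment at $f$ thus exceeds its value at $g$ by at least $2c_0\|\mu_f-\mu_g\|_*\ge2D(f)$. By (7.2),

$$E(f)-E(g)\ge B(f)+D(f),\tag{7.6}$$

so $g$ is a minimizer.

For a discrete minimizer $f_h$, Theorem 5.1 gives $B(f_h)+D(f_h)\le Ch^{2/3}$. Then (7.4) and (7.5) give $D(f_h)\ge ch^{2/3}$. Finally, by (5.1) and (7.6),

$$\min E_h\ge E(f_h)-Ch\ge\min E+ch^{2/3}-Ch.$$

**Step 3: proof of (b).** By (7.1),

$$R(f)-R(g)=B(f)+\frac\lambda2\|f-g\|_{L^2}^2.$$

Thus $g$ is the solution. Corollary 5.2 bounds the right side at $f=u_h$ by $Ch^{2/3}$. Now (7.4) and (7.5) give $\|u_h-g\|_{L^2}^2\ge ch^{2/3}$.

**Step 4: the energy in (c).** Among polynomials times $e^{-t^2/\sigma_f^2}$, choose an even $\theta_0$ with $\theta_0''\le-1$ and an odd $\theta_1$ with $\theta_1'\ge1$ on $[-1,1]$. Let $w(x)=e^{-|x|^2/\sigma_e^2}$, and put

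$$\xi(x,V,t)=-A\,w(x)\,k_t(V,V_0)\big(\theta_0(t)-x_1\theta_1(t)\big)\in W.$$

We have

$$\theta_0(f)-\theta_0(g)\ge\tfrac12(1-|f|),\qquad x_1\big(\theta_1(g)-\theta_1(f)\big)\ge|x_1|\,|f-g|.$$

For $A$ large, it follows that $-(\mu_f-\mu_g)(\xi)\ge2D(f)$. By (7.2),

$$E(f)-E(g)\ge B(f)+D(f)+\gamma\|\mu_f-\mu_g\|_{W'}^2.\tag{7.7}$$

**Step 5: the mesh in (c).** Fix a small $\beta>0$, and let $b$ be the largest multiple of $h$ not exceeding $\beta h^{1/3}$. In the rest of the proof, constants are independent of $\beta$, and $h$ is small depending on $\beta$.

Use staggered meshes on

$$\mathcal R_-=[-4,b]\times[0,1]\qquad\text{and}\qquad\mathcal R_+=[b+h,4]\times[0,1].$$

Fill the column between them with squares of side $h$, each cut along a diagonal.

The function equal to $\pm1$ on $\mathcal R_\pm$ and affine in between belongs to $\mathbb P_1$. Its $BV$ norm is at most that of $g$. Its attachment is $O(b^2)$, and its $\xi$ term differs from that of $g$ by $O(b^2+h)$, because $\theta_0$ is even. Comparing with this function, and using Lemma 3.1 and (7.7), we find that every discrete minimizer satisfies

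$$B(f_h)+D(f_h)\le Cb^2.\tag{7.8}$$

Apply Lemma 7.1 on $\mathcal R_-$ and on $\mathcal R_+$. By (7.3), (7.4) and (7.8), the resulting sets $Y_\pm$ satisfy

$$|Y_\pm|^2\le Cb^2(b/h+1)\le C\beta^3.$$

Hence $Y_0=Y_-\cup Y_+\cup Y'(f_h)$ has measure at most $\tau:=C\beta^{3/2}$.

Let $g_b=\operatorname{sign}(x_1-b)$. At heights outside $Y_0$, the function $f_h$ is negative on $\mathcal R_-$ and positive on $\mathcal R_+$. These heights contribute at most $D(f_h)+2h$ to $\|f_h-g_b\|_{L^1}$.

At heights in $Y_0$, compare $f_h$ with $g$ and split the integral at $|x_1|=r$. Their contribution is at most

$$2b\tau+4r\tau+D(f_h)/r.$$

Taking $r=b/\sqrt\tau$ and using (7.8), we obtain

$$\|f_h-g_b\|_{L^1}\le C\beta^{3/4}b.$$

Finally, test against $\psi=w(x)k_t(V,V_0)\theta_1(t)\in W$. Since $(\mu_g-\mu_{g_b})(\psi)\ge cb$, (2.1) gives

$$(\mu_g-\mu_{f_h})(\psi)\ge(c-C\beta^{3/4})\,b.$$

For $\beta$ small and fixed, the right side is at least a constant times $h^{1/3}$. This proves (c). ∎

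## References

[1] L. Ambrosio, N. Fusco, D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[2] S. Bartels, Total variation minimization with finite elements: convergence and iterative solution, *SIAM J. Numer. Anal.* 50 (2012), 1162–1180.

[3] S. Bartels, A. Kaltenbach, Error estimates for total-variation regularized minimization problems with singular dual solutions, arXiv:2201.04055.

[4] S. Bartels, R. H. Nochetto, A. J. Salgado, Discrete total variation flows without regularization, *SIAM J. Numer. Anal.* 52 (2014), 363–385.

[5] S. Bartels, R. H. Nochetto, A. J. Salgado, A total variation diminishing interpolation operator and applications, *Math. Comp.* 84 (2015), 2569–2587.

[6] S. Bartels, R. Tovey, F. Wassmer, Singular solutions, graded meshes, and adaptivity for total-variation regularized minimization problems, arXiv:2106.13561.

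[7] C. Caillaud, A. Chambolle, Error estimates for finite differences approximations of the total variation, *IMA J. Numer. Anal.* 43 (2023), 692–736.

[8] A. Chambolle, T. Pock, Crouzeix–Raviart approximation of the total variation on simplicial meshes, *J. Math. Imaging Vision* 62 (2020), 872–899.

[9] B. Charlier, N. Charon, A. Trouvé, The fshape framework for the variability analysis of functional shapes, *Found. Comput. Math.* 17 (2017), 287–357.

[10] P. G. Ciarlet, *The Finite Element Method for Elliptic Problems*, SIAM, 2002.

[11] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.* 26 (2016), 513–534.

[12] S. Hofmann, M. Mitrea, M. Taylor, Geometric and transformational properties of Lipschitz domains, Semmes–Kenig–Toro domains, and other classes of finite perimeter domains, *J. Geom. Anal.* 17 (2007), 593–647.

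[13] H.-W. Hsieh, N. Charon, Metrics, quantization and registration in varifold spaces, *Found. Comput. Math.* 21 (2021), 1317–1361.

[14] G. Nardi, B. Charlier, A. Trouvé, The matching problem between functional shapes via a $BV$ penalty term: a $\Gamma$-convergence result, arXiv:1503.07685.

[15] J. Wang, B. J. Lucier, Error bounds for finite-difference methods for Rudin–Osher–Fatemi image smoothing, *SIAM J. Numer. Anal.* 49 (2011), 845–868.

[16] L. Younes, *Shapes and Diffeomorphisms*, Springer, 2010.
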